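\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{problem}{Problem}
\newtheorem*{defn}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mR}{\mathcal{R}}

\title{\LARGE \bf An accuracy barrier for fast, recursively feasible replanning with time-scaled, box-constrained inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The duration of an exoskeleton step can be replanned every millisecond by bisecting on the feasibility of a small quadratic program, each run being initialized from the previous one. We determine what it costs to guarantee that this initialization stays feasible. The input is a combination of $P$ fixed functions of normalized time, its limits are enforced only by bounds on the coefficients, and it is replanned $N$ times over the longest horizon. For every controllable single-input linear plant of order at least two, the guarantee forfeits, in the worst case over boundary conditions, a fraction of the input range of order $\min(P,N)/P^2$. The lower bound holds for all choices of the functions, and explicit choices attain its order. Without the guarantee, a loss of order $1/P^2$ is achievable. For the linear inverted pendulum, when $P$ and $N/P$ tend to infinity, the least loss is asymptotic to $\kappa/P$, with an explicit constant $\kappa\approx0.677$.
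\end{abstract}

\section{INTRODUCTION}
In rehabilitation with a self-balancing exoskeleton, the patient sets the pace and the robot overrides it only when balance requires. Brunet, P\'etriaux, Di Meglio and Petit~\cite{brunet} base this decision on the Linear Inverted Pendulum (LIP). They prove that, along one axis, the feasible step durations form at most two intervals. They then search for the feasible duration nearest to the request, by bisection on the feasibility of a Quadratic Program (QP). The QP has $P$ bounded coefficients per axis, typically four. The method has since been run on the exoskeleton Atalante at 1\,kHz~\cite{brunet2}.

A bisection needs one feasible duration to start from, and in~\cite{brunet} it is derived from the preceding run. For the continuous problem this is sound: after a plan of duration $T$ has been followed for a time $h$, its remainder shows that $T-h$ is feasible. The bisection, however, tests the discretized problem. If the nodes are placed at fixed fractions of the horizon, as is customary when the final time is free, they move between two runs, and the remainder of the old plan need not be representable.

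This loss of recursive feasibility is known. R\"osmann, Makarow and Bertram~\cite{rosmann} describe it for piecewise constant inputs, and address it by removing nodes as the horizon shrinks. Move-blocking schemes keep the old nodes in place~\cite{farooqi,schitz}, or add an invariance constraint on the next state~\cite{gondhalekar}. Over an infinite horizon, shift-invariant basis functions serve the same purpose~\cite{muehlebach}. These works give sufficient conditions. We know of no lower bound that applies to all time-scaled parametrizations, and one could hope that better nodes or basis functions would provide the guarantee at little cost.

This article shows that they cannot. We measure accuracy by the fraction of the input range, for the LIP the fraction of the foot, that the QP may fail to exploit. A uniform zero-order hold loses $O(1/P^2)$. Suppose now that the input limits are enforced by coefficient bounds alone, and that feasibility must survive $N$ replannings per maximal horizon. Then the least possible loss has order $\min(P,N)/P^2$, for each controllable single-input linear plant of order at least two. In effect, one discretization error is paid per replanning, until the method has dropped from second to first order. For the LIP we also find the exact asymptotic constant when $N\gg P\gg1$.

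The result is akin to Godunov's first-order barrier for monotone schemes~\cite{godunov}, and to the theorem of Aldous and Shepp~\cite{aldous} that a Markov chain with $P$ transient states cannot time an event with relative variance below $1/P$. The latter suggested the rate $1/P$, although neither is used in the proofs. Our constructions borrow generalized Bernstein bases~\cite{hirschman} and the idea of tightening constraints along the horizon~\cite{chisci}.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:support} expresses it with support functions and states Theorems~\ref{thm:order} and~\ref{thm:constant}, which are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Section~\ref{sec:numerical} treats first-order holds and the case $P=4$, and explains how a planner can leave the scope of the barrier.

\section{LIP model and recursive feasibility}\label{sec:model}
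\subsection{The LIP model}
Along each horizontal axis, the Center of Mass $c$ and the Center of Pressure $u$ satisfy $\ddot c=\omega^2(c-u)$, and a rectangular foot confines $u$ to an interval~\cite{brunet}. An affine change of position and a change of time unit give
\begin{equation}\label{eq:lip}
\ddot c=c-u,\qquad |u|\le1 .
\end{equation}
Our first theorem covers every controllable plant
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\ n\ge2,\ u\in[-1,1].
\end{equation}
Measurable inputs with values in $[-1,1]$ are called \emph{admissible}. There are no disturbances. Durations range over $(0,H]$, with $H$ fixed, and the replanning period is $h=H/N$, with $N\ge2$.

\subsection{The discretized problem}
\begin{defn}
A \emph{hold} of size $P$ is a family $b=(b_1,\dots,b_P)$ of measurable real functions on $[0,1]$ with $\sum_i|b_i|\le1$. A \emph{plan} of duration $T$ is an input
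\[
u(t)=v_p(1-t/T),\quad v_p\triangleq\sum_{i}p_ib_i,\quad p\in[-1,1]^P .
\]
A duration $T\in(0,H]$ is \emph{accepted} for $(x^0,x^f)$ if some plan of duration $T$ steers $x^0$ to $x^f$.
\end{defn}
The condition $\sum_i|b_i|\le1$ says exactly that the coefficient bounds enforce the input limits. Zero-order and first-order holds on arbitrary nodes, B-splines and B\'ezier curves are examples. The cost of the QP plays no role in acceptance.

\subsection{Guarantees and problem statement}
\begin{defn}
A hold is \emph{viable} if, whenever $T>h$ is accepted for $(x^0,x^f)$, some admissible input on $[0,h]$ leads to a state $x(h)$ such that $T-h$ is accepted for $(x(h),x^f)$. It is \emph{recursively feasible} if the initial part of every plan of duration $T$ from $x^0$ to $x^f$ is such an input.
\end{defn}
Viability is the weaker property, since the applied input may be unrelated to any plan. We prove lower bounds for viable holds and attain them with recursively feasible ones.

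\begin{defn}
The \emph{loss} $\delta(b)$ is the least $\delta\in[0,1]$ such that every transfer achievable in a time $T\le H$ with $|u|\le1-\delta$ is also achieved by a plan of duration $T$.
\end{defn}
Thus a planner with loss above $10\%$ refuses some request that could be met on a foot $10\%$ shorter.

\begin{problem}
Given $P$ and $N$, find the least loss of a viable, or recursively feasible, hold of size $P$.
\end{problem}

\section{Support function analysis and main results}\label{sec:support}
\subsection{Definitions}
The switching functions of~\eqref{eq:plant}, written in terms of the time to go $\sigma$, form the translation-invariant space
\[
\Psi\triangleq\{\sigma\mapsto\eta^\top e^{A\sigma}B,\ \eta\in\mathbb R^n\}.
\]
For $\psi\in\Psi$, let
\begin{align*}
S_T(\psi)&\triangleq\sum_i\Big|\int_0^T\psi(\sigma)b_i(\sigma/T)\,d\sigma\Big|,\\
\Delta_T(\psi)&\triangleq\int_0^T|\psi|-S_T(\psi)\ \ge0 .
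\end{align*}
The letter $C$ stands for positive constants that depend only on $A$, $B$ and $H$, and may change from line to line. We set $\sgn0=0$.

\subsection{Preliminary results}
\begin{lemma}\label{lem:support}
\emph{i)} The loss is the supremum of $\Delta_T(\psi)/\int_0^T|\psi|$ over $T\in(0,H]$ and $\psi\in\Psi\setminus\{0\}$.

\emph{ii)} A hold is viable if and only if $\Delta_{T-h}(\psi)\le\Delta_T(\psi)$ for all $T\in(h,H]$ and $\psi\in\Psi$.

\emph{iii)} It is recursively feasible if and only if, for all such $T$ and $\psi$,
\begin{equation}\label{eq:strong}
\sum_i\Big|\int_0^{T-h}\psi(\sigma)b_i(\sigma/T)\,d\sigma\Big|\le S_{T-h}(\psi).
\end{equation}
\end{lemma}
\begin{proof}
The duration $T$ is accepted exactly when $x^f-e^{AT}x^0$ belongs to
\[
\mZ_T\triangleq\Big\{\int_0^Te^{A\sigma}B\,v_p(\sigma/T)\,d\sigma,\ p\in[-1,1]^P\Big\}.
\]
This compact convex set has support function $S_T$. Let $\mR_I$ be the set of the integrals $\int_Ie^{A\sigma}Bw(\sigma)d\sigma$ with $w$ admissible. It is compact and convex, with support function $\int_I|\psi|$. The vector $x^f-e^{AT}x^0$ can take any value, and
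\begin{multline*}
x^f-e^{A(T-h)}x(h)\\=x^f-e^{AT}x^0-\int_{T-h}^Te^{A\sigma}Bu(T-\sigma)\,d\sigma .
\end{multline*}
Hence the loss is at most $\delta$ exactly when $(1-\delta)\mR_{[0,T]}\subset\mZ_T$ for all $T$. Viability means $\mZ_T\subset\mZ_{T-h}+\mR_{[T-h,T]}$. Recursive feasibility means that $\int_0^{T-h}e^{A\sigma}Bv_p(\sigma/T)d\sigma\in\mZ_{T-h}$ for all $p$. Comparing support functions gives the three claims.
\end{proof}

When $T-h$ is refused, the planner might look for another duration. With two axes, there may be none.

\begin{lemma}\label{lem:deadend}
Let both axes of the LIP use a hold that is not viable, and for which $u\equiv1$ is a plan. Then there are boundary conditions with a duration $T>h$ accepted on both axes such that, after any admissible input on $[0,h]$, the target has not been reached and no duration is accepted on both axes.
\end{lemma}
\begin{proof}
On the first axis, take $T$ and boundary conditions that violate viability. On the second, go from $(c,\dot c)=(1,1)$ to $(1+\sinh T,\cosh T)$, which $u\equiv1$ does in time $T$. For any admissible input, $y=c-1$ satisfies $\ddot y=y+1-u$, so $\dot y\ge1$. The quantity $\dot y^2-y^2$ has derivative $2\dot y(1-u)\ge0$ and equals $1$ at both ends. Every admissible transfer therefore uses $u=1$ almost everywhere and lasts exactly $T$. At time $h$ the second axis can accept only $T-h$, which the first refuses.
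\end{proof}

\subsection{Main results}
\begin{theorem}[Order of the least loss]\label{thm:order}
For every controllable plant~\eqref{eq:plant} and every $H>0$, there are constants $K_1,K_2>0$ such that, for all $P\ge1$ and $N\ge2$:

\emph{i)} every viable hold of size $P$ satisfies
\[
\delta(b)\ge K_1\min(P,N)/P^2 ;
\]

\emph{ii)} some recursively feasible hold of size $P$ satisfies
\[
\delta(b)\le K_2\min(P,N)/P^2 .
\]
\end{theorem}

Let $s_0\approx0.561$ be the unique root in $(0,1)$ of $(1-s)\ln(1/s)=s^2-s+\frac12$, and let
\[
\kappa\triangleq\frac{s_0^2}{1-s_0}\ln\frac1{s_0}+\ln\frac1{1-s_0}-s_0\approx0.677 .
\]

\begin{theorem}[Sharp constant for the LIP]\label{thm:constant}
Consider~\eqref{eq:lip}, fix $H>0$ and let $P\to\infty$.

\emph{i)} If $N/P\to\infty$, every viable hold of size $P$ has loss at least $(\kappa-o(1))/P$.

\emph{ii)} There are holds of size $P$, recursively feasible for all $N$, with loss at most $(\kappa+o(1))/P$.
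\end{theorem}

\section{Proof of Theorem~\ref{thm:order}}\label{sec:proof1}
We attach to the hold a function $D_0$ of size $O(\delta)$, made of at most $P+1$ parabolic arcs. Viability forces $D_0$ to be almost invariant under dilations, and its curvature limits how close to invariant it can be. The constructions come last.

\subsection{The cost of one switch}
Write $\delta=\delta(b)$. Since $B$ and $AB$ are independent, some $k\in\Psi$ has $k(0)=0$ and $k'(0)=1$. Then $k(\sigma)=\sigma q(\sigma)$ with $q$ analytic and $q(0)=1$. Fix $H_0\in(0,H]$ such that $\frac12\le q\le2$ on $[-H_0,H_0]$. For $T\ge0$, put $k_T(w)\triangleq wq(Tw)$ and
\begin{align*}
f_{i,T}(s)&\triangleq\int_0^1k_T(z-s)b_i(z)\,dz,\\
W_T(s)&\triangleq\int_0^1|k_T(z-s)|\,dz,\\
D_T(s)&\triangleq W_T(s)-\sum_i|f_{i,T}(s)| .
\end{align*}
A change of variable gives $\Delta_T(k(\cdot-Ts))=T^2D_T(s)$. By Lemma~\ref{lem:support}, and by continuity at $T=0$,
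\begin{equation}\label{eq:small}
0\le D_T\le\delta W_T\le C\delta\quad\text{on }[-1,2],
\end{equation}
for all $T\in[0,H]$. If the hold is viable, the choice $\psi=k(\cdot-\theta Ts)$ in that lemma yields
\begin{equation}\label{eq:viable}
\theta^2D_{\theta T}(s)\le D_T(\theta s),\qquad\theta=1-h/T,
\end{equation}
for all $s$ and all $T\in(h,H]$.

For $s\in[0,1]$ and $T\le H_0$, the kernel $k_T(z-s)$ has the sign of $z-s$. As $|v_p|\le1$,
\begin{equation}\label{eq:min}
D_T(s)=\min_p\int_0^1|k_T(z-s)|\,|\sgn(z-s)-v_p(z)|\,dz,
\end{equation}
with the minimum attained at $p_i(T,s)\triangleq\sgn f_{i,T}(s)$.

Finally, $W_0(s)=s^2-s+\frac12$ on $[0,1]$, and $f_{i,0}$ is affine with slope $-m_i$, where $m_i\triangleq\int_0^1b_i$. So at most $P$ points, called \emph{kinks}, cut $[0,1]$ into intervals on each of which $D_0$ is a monic quadratic.

\subsection{Dependence on the horizon}
In~\eqref{eq:viable}, each dilation factor comes with its own horizon. The next lemma transfers all these inequalities to $D_0$.

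\begin{lemma}\label{lem:drift}
For every hold and every $T\le H_0$, one has $\int_0^1|D_T'-D_0'|\le C\delta$.
\end{lemma}
\begin{proof}
The function $D_T$ is Lipschitz on $[0,1]$, and for almost every $s$,
\[
D_T'(s)=-\int_0^1k_T'(z-s)\big(\sgn(z-s)-v_{p(T,s)}(z)\big)dz .
\]
We have $|k_T'(w)-1|\le C|k_T(w)|$ for $|w|\le1$. By~\eqref{eq:min} and~\eqref{eq:small}, replacing $k_T'$ by $1$ changes the integral by at most $C\delta$. Subtracting the formula for $T=0$, we obtain
\begin{equation}\label{eq:J}
\int_0^1|D_T'-D_0'|\le C\delta+2\sum_i|m_i|\,|J_i|,
\end{equation}
where $|J_i|$ is the measure of $J_i\triangleq\{s\in[0,1],\ p_i(T,s)\ne p_i(0,s)\}$.

For $F$ integrable on $[0,1]$, let
\[
e(F)\triangleq\int|F|-\Big|\int F\Big|=2\min\Big(\int F^+,\int F^-\Big).
\]
The second form shows that $e(gF)\le2e(F)$ whenever $0\le g\le2$. Put $e_i(a)\triangleq e((\cdot-a)b_i)$ and $E_i\triangleq\int_{-1}^2e_i(a)da$. From $\sum_i|b_i|\le1$ we get $\sum_ie_i\le D_0$, hence $\sum_iE_i\le C\delta$.

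Let $s\in J_i$. Some convex combination of $f_{i,0}(s)$ and $f_{i,T}(s)$ vanishes. That is,
\begin{equation}\label{eq:balance}
\int_0^1(z-s)g(z)b_i(z)\,dz=0,
\end{equation}
where $g(z)=1-\alpha+\alpha q(T(z-s))$ for some $\alpha\in[0,1]$. Note that $\frac12\le g\le2$ and $|g(z)-1|\le C|z-s|$. For $\gamma\in[0,1]$, we use~\eqref{eq:balance} and the identity $|w-\gamma|+|w+\gamma|=2\max(|w|,\gamma)$ to get
\begin{align*}
&2e_i(s+\gamma)+2e_i(s-\gamma)\\
&\quad\ge2\int_0^1\max(|z-s|,\gamma)\,g|b_i|\,dz-2\gamma\Big|\int_0^1gb_i\,dz\Big|\\
&\quad\ge\int_0^1(|z-s|-\gamma)^+|b_i|\,dz .
\end{align*}
Integration over $\gamma$ gives $\int_0^1(z-s)^2|b_i|dz\le4E_i$. By~\eqref{eq:balance} again,
\[
|f_{i,0}(s)|=\Big|\int_0^1(z-s)(1-g)b_i\,dz\Big|\le CE_i .
\]
This holds throughout $J_i$, and $f_{i,0}$ has slope $-m_i$. Therefore $|m_i||J_i|\le CE_i$, and~\eqref{eq:J} gives the claim.
\end{proof}

\subsection{The lower bound}
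Define $M(\theta)\triangleq\int_0^1|D_0(s)-D_0(\theta s)|\,ds$. We shall use twice that, for $z\in[0,1]$ and $\theta\in(0,1]$,
\begin{equation}\label{eq:length}
|\{s\in[0,1],\ \theta s\le z\le s\}|\le1-\theta .
\end{equation}

\begin{lemma}\label{lem:dilation}
For a viable hold and $\theta\in[\frac12,1]$, one has $M(\theta)\le C\delta\,(1-\theta+1/N)$.
\end{lemma}
\begin{proof}
If $h>H_0/2$, then $N\le C$ and~\eqref{eq:small} suffices. Otherwise, let $\theta_0\triangleq1-h/H_0\ge\frac12$.

First take $\theta\in[\frac14,\theta_0]$ and $T=h/(1-\theta)\in(h,H_0]$. On $[-1,1]$ we have $|k_T|\le(1+C(1-\theta))|k_{\theta T}|$. By~\eqref{eq:min}, $D_T\le(1+C(1-\theta))D_{\theta T}$ on $[0,1]$. Together with~\eqref{eq:viable} and~\eqref{eq:small}, this gives
\[
F(s)\triangleq D_T(s)-D_T(\theta s)\le C\delta(1-\theta).
\]
On the other hand,
\[
\int_0^1F\ge-\Big(\frac1\theta-1\Big)\int_0^\theta D_T\ge-C\delta(1-\theta).
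\]
Hence $\int|F|=2\int F^+-\int F\le C\delta(1-\theta)$. For $Q=D_T-D_0$, Fubini's theorem and~\eqref{eq:length} give
\[
\int_0^1|Q(s)-Q(\theta s)|\,ds\le(1-\theta)\int_0^1|Q'| .
\]
By Lemma~\ref{lem:drift}, $M(\theta)\le C\delta(1-\theta)$ for all $\theta\in[\frac14,\theta_0]$.

Now take any $\theta\in[\frac12,1]$. Inserting $D_0(\theta\theta_0s)$ gives $M(\theta)\le M(\theta\theta_0)+M(\theta_0)/\theta$. Both arguments on the right lie in $[\frac14,\theta_0]$, and $1-\theta_0\le C/N$. The lemma follows.
\end{proof}

To prove part \emph{i)}, take $\theta=1-1/(8P)$ and
\[
L(s)\triangleq\theta D_0(s)-(1+\theta)D_0(\theta s)+D_0(\theta^2s).
\]
Then $\int_0^1|L|\le(\theta+1/\theta)M(\theta)\le3M(\theta)$. This combination annihilates affine functions. So, when $[\theta^2s,s]$ contains no kink,
\[
L(s)=\theta(1+\theta)(1-\theta)^2s^2\ge(1-\theta)^2s^2 .
\]
By~\eqref{eq:length}, the kinks exclude a set of $s$ of measure at most $P(1-\theta^2)\le\frac14$. A subset of $[\frac12,1]$ of measure at least $\frac14$ remains, and $\int_0^1|L|\ge(1-\theta)^2/16$. Lemma~\ref{lem:dilation} now gives
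\[
\frac1{P^2}\le C\delta\Big(\frac1P+\frac1N\Big)\le\frac{2C\delta}{\min(P,N)},
\]
which is part \emph{i)}.

\subsection{Two matching constructions}\label{sec:constructions}
\begin{lemma}\label{lem:norms}
Let $\psi\in\Psi\setminus\{0\}$, $T\in(0,H]$ and $\varphi(z)=\psi(Tz)$. On $[0,1]$, the function $\varphi$ has at most $C$ zeros, and
\[
\|\varphi\|_\infty+\|\varphi'\|_\infty+\|\varphi''\|_\infty\le C\int_0^1z|\varphi(z)|\,dz .
\]
\end{lemma}
\begin{proof}
By the Cayley--Hamilton theorem, $\varphi$ solves an equation $\varphi^{(n)}+\sum_{j<n}\alpha_jT^{n-j}\varphi^{(j)}=0$ with fixed $\alpha_j$. Consider all its solutions for $T\in[0,H]$ whose initial data $(\varphi(0),\dots,\varphi^{(n-1)}(0))$ have unit norm. The parameter set is compact. Both sides of the inequality are continuous on it, and the integral is positive, so the inequality holds. If the number of zeros were unbounded, there would be solutions with $n$ zeros in arbitrarily short intervals. Rolle's theorem and compactness would give a nonzero solution with a zero of multiplicity $n$, which is impossible.
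\end{proof}

By Lemma~\ref{lem:support}, bounding the loss amounts to comparing $\sum_i|\int_0^1\varphi b_i|$ with $\int_0^1|\varphi|$.

\subsubsection{Loss $O(1/P)$}
Take the Bernstein basis
\[
b_i(z)=\binom{P-1}{i-1}z^{i-1}(1-z)^{P-i}.
\]
For $\theta\in(0,1)$, the subdivision formula reads
\begin{equation}\label{eq:subdivision}
b_i(\theta z)=\sum_j\Pi_{ji}\,b_j(z),
\end{equation}
where $\Pi_{ji}=\binom{j-1}{i-1}\theta^{i-1}(1-\theta)^{j-i}$ defines a stochastic matrix. Thus $v_p(\theta z)=v_{\Pi p}(z)$ with $\Pi p\in[-1,1]^P$. The remainder of a plan is a plan, so the hold is recursively feasible for all $N$.

The function $Pb_i$ is a Beta density with mean $\mu_i=i/(P+1)\in[\frac{i-1}P,\frac iP]$ and variance at most $1/(4P)$. Taylor's formula gives $|P\int\varphi b_i-\varphi(\mu_i)|\le\|\varphi''\|_\infty/(8P)$. The Riemann sum $\frac1P\sum_i|\varphi(\mu_i)|$ is within $\|\varphi'\|_\infty/P$ of $\int|\varphi|$. By Lemma~\ref{lem:norms}, $\delta(b)\le C/P$.

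\subsubsection{Loss $O(N/P^2)$}
Partition $[0,1]$ into $P$ equal cells. For $\epsilon\in[0,1]$, let $b_i(z)=z^\epsilon$ on the $i$th cell and $b_i=0$ elsewhere. Only the cells where $\varphi$ changes sign contribute to $\int z^\epsilon|\varphi|-\sum_i|\int\varphi b_i|$, each at most $\|\varphi'\|_\infty/P^2$. Since $z^\epsilon\ge z$, Lemma~\ref{lem:norms} provides $C_0$, independent of $\epsilon$, with
\begin{equation}\label{eq:zoh}
\sum_i\Big|\int_0^1\varphi b_i\Big|\ge\Big(1-\frac{C_0}{P^2}\Big)\int_0^1z^\epsilon|\varphi| .
\end{equation}
As $\int_0^1(1-z^\epsilon)dz\le\epsilon$, it follows that $\delta(b)\le C(\epsilon+P^{-2})$. The case $\epsilon=0$ is the uniform zero-order hold.

Choose $\epsilon=C_0N/P^2$. If this exceeds $1$, the Bernstein hold already has loss at most $1\le C_0N/P^2$. Otherwise, let $T\in(h,H]$, $\theta=1-h/T\le1-1/N$ and $\varphi(z)=\psi(\theta Tz)$. The left side of~\eqref{eq:strong} is at most $\theta T\,\theta^\epsilon\int_0^1z^\epsilon|\varphi|$. By concavity, $\theta^\epsilon\le1-\epsilon/N=1-C_0/P^2$. So~\eqref{eq:zoh} implies~\eqref{eq:strong}, and the hold is recursively feasible with loss at most $CN/P^2$.

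Taking the better of the two holds proves part \emph{ii)}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:constant}}\label{sec:proof2}
For the LIP, $\Psi$ is spanned by $e^{\sigma}$ and $e^{-\sigma}$, and $k=\sinh$. Since $q\ge1$, formula~\eqref{eq:min} holds for all $T$, and $\frac14\le W_0\le W_T\le q(T)W_0$ on $[0,1]$.

\subsection{The extremal profile}
In the variable $r=\ln(1/s)\ge0$, let
\[
\Phi(r)\triangleq e^{2r}W_0(e^{-r})=\tfrac12\big(1+(e^r-1)^2\big).
\]
This function is strictly convex, and $r\Phi'-\Phi$ increases from $-\frac12$ to $+\infty$. Exactly one tangent to $\Phi$ therefore passes through the origin. The tangency condition is the equation defining $s_0$, so contact occurs at $r_0=\ln(1/s_0)$. Put
\[
\lambda(r)\triangleq\frac1{\Phi'(\max(r,r_0))},\qquad\Theta(r)\triangleq\int_0^r\frac1\lambda .
\]
The function $\lambda$ is positive, continuous, nonincreasing, and constant on $[0,r_0]$. We have $\Theta\le\Phi$, with equality for $r\ge r_0$. Moreover,
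\[
\int_0^\infty\lambda=\frac{r_0s_0^2}{1-s_0}+\int_0^{s_0}\frac{s\,ds}{1-s}=\kappa .
\]

\subsection{The lower bound}
Consider a sequence of viable holds with $N/P\to\infty$, that is, $hP\to0$. As $\kappa<1$, we may assume $\delta\le1/P$. Set
\[
T=\sqrt{hP},\quad\theta=1-\frac hT,\quad\tau=\ln\frac1\theta,\quad\beta=2+\frac{T^2}3 .
\]
Then $T\in(h,H]$ for large $P$, $T\to0$, and $P\tau\to0$.

We have $\sigma q'(\sigma)/q(\sigma)=\sigma\coth\sigma-1\le\sigma^2/3$. Hence $q(\theta\sigma)\ge\theta^{T^2/3}q(\sigma)$ for $|\sigma|\le T$, and~\eqref{eq:min} gives $D_{\theta T}\ge\theta^{T^2/3}D_T$ on $[0,1]$. By~\eqref{eq:viable}, the function $G(r)\triangleq e^{\beta r}D_T(e^{-r})$ satisfies $G(r+\tau)\ge G(r)$. Its average
\[
\bar G(r)\triangleq\frac1\tau\int_r^{r+\tau}G
\]
is therefore nonnegative, continuously differentiable and nondecreasing. Fix $R>r_0$. By~\eqref{eq:small},
\begin{equation}\label{eq:Gbound}
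\bar G\le(1+o(1))\,\delta\,\Phi\quad\text{uniformly on }[0,R].
\end{equation}

On $(0,1)$ we have $W_T''=T^2W_T+2$ and $f_{i,T}''=T^2f_{i,T}$. Each $f_{i,T}$ vanishes identically or at most once. So $D_T''=T^2D_T+2\ge2$ outside at most $P$ exceptional points. In the variable $r$, this implies
\[
G''-(2\beta-1)G'+\beta(\beta-1)G\ge2 .
\]
The coefficients are constant, so $\bar G$ satisfies the same inequality wherever $[r,r+\tau]$ avoids the exceptional points. At such $r\le R$, the facts $\bar G'\ge0$ and $\bar G=o(1)$ give $\bar G''\ge2-o(1)$.

These values of $r$ form at most $P+1$ intervals, which cover $[0,R]$ up to a set of measure at most $P\tau=o(1)$. Cut them further at $\lceil\sqrt P\rceil$ equally spaced points. This leaves at most $(1+o(1))P$ intervals $I$, each of length $o(1)$. Since $\bar G'\ge0$ at the left end of $I$, we get $\int_I\bar G'\ge(1-o(1))|I|^2$. By uniform continuity of $\ln\lambda$ on $[0,R]$, it follows that $\int_I\lambda^2\bar G'\ge(1-o(1))(\int_I\lambda)^2$. Summing and applying the Cauchy--Schwarz inequality,
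\[
\int_0^R\lambda^2\bar G'\ge\frac{1-o(1)}P\Big(\int_0^R\lambda\Big)^2 .
\]

For the opposite estimate, integrate by parts. Then use $(\lambda^2)'\le0$, the bound~\eqref{eq:Gbound}, and $\Phi=\Theta$ on $[r_0,R]$:
\begin{align*}
\int_0^R\lambda^2\bar G'&\le\lambda(R)^2\bar G(R)-\int_{r_0}^R(\lambda^2)'\,\bar G\\
&\le(1+o(1))\,\delta\Big(\lambda(R)^2\Theta(R)-\int_{r_0}^R(\lambda^2)'\,\Theta\Big).
\end{align*}
The last parenthesis equals $\int_0^R\lambda^2\Theta'=\int_0^R\lambda$. Hence $\liminf P\delta\ge\int_0^R\lambda$. Letting $R\to\infty$ proves part \emph{i)}.

\subsection{An asymptotically optimal hold}
Let $\rho(z)\triangleq\lambda(\ln(1/z))/z$. It equals $z/(1-z)$ on $(0,s_0]$, extends continuously to $[0,1]$, and has integral $\kappa$. The inequality $\Theta\le\Phi$ becomes
\begin{equation}\label{eq:rho}
s^2\int_s^1\frac{dz}{z^2\rho(z)}\le W_0(s),\qquad0<s\le1 .
\end{equation}
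Fix $\gamma>0$. Implied constants may now depend on $\gamma$. Choose $1=z_0>\dots>z_P=0$ so that $\rho+\gamma$ has the same integral over every cell. The lengths $\ell_j=z_{j-1}-z_j$ satisfy
\begin{equation}\label{eq:cells}
\ell_j=\frac{(1+o(1))(\kappa+\gamma)}{P(\rho(z)+\gamma)},
\end{equation}
uniformly in $j$ and $z\in[z_j,z_{j-1}]$. For $1\le j<P$, it follows that $z_j\asymp(P-j)/P$ and $\nu_j\triangleq z_j/\ell_j\asymp P-j$.

Let $X_r$ be the pure birth process on $\{1,\dots,P\}$ that starts at $1$ and leaves $j<P$ at rate $\nu_j$. Define
\[
b_i(z)\triangleq\Pr(X_{\ln(1/z)}=i).
\]
This is a generalized Bernstein basis~\cite{hirschman}. The Markov property gives~\eqref{eq:subdivision}, with $\Pi$ the transition matrix over the time $\ln(1/\theta)$. The hold is thus recursively feasible for all $N$.

Let $Z_j=e^{-R_j}$, where $R_j$ is the time of the $j$th jump. With $p_i=1$ for $i\le j$ and $p_i=-1$ otherwise, $v_p(z)=\E\sgn(z-Z_j)$. Then~\eqref{eq:min} gives, for $s\in[0,1]$ and $0<T\le H$,
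\begin{align}
D_T(s)&\le2T^{-2}\,\E\big[\cosh(T(Z_j-s))-1\big]\label{eq:cosh}\\
&\le\E(Z_j-s)^2+C\,\E(Z_j-s)^4 .\notag
\end{align}
Since $R_j$ is a sum of independent exponential variables, $\E Z_j^m=\prod_{i\le j}(1+m/\nu_i)^{-1}$. In particular $\E Z_j=z_j$. Put $a_j\triangleq\sum_{i\le j}\nu_i^{-2}=O(1/(P-j))$, and note that $\sum_{i\le j}\nu_i^{-3}=O((P-j)^{-2})$. The expansion $m\ln(1+t)-\ln(1+mt)=\binom m2t^2+O(t^3)$ yields, for $0\le m\le4$,
\[
\E Z_j^m=z_j^m\Big(1+\binom m2a_j+O\big((P-j)^{-2}\big)\Big).
\]
The fourth difference of a quadratic in $m$ vanishes, so $\E(Z_j-z_j)^4=O(P^{-2})$. The variance of $Z_j$ is $z_j^2a_j+O(P^{-2})$. Also,
\[
\nu_i^{-2}=\ell_i\int_{z_i}^{z_{i-1}}z^{-2}dz+O(\nu_i^{-3}).
\]
By~\eqref{eq:cells} and~\eqref{eq:rho}, the variance is at most $(1+o(1))(\kappa+\gamma)W_0(z_j)/P$, uniformly in $j$.

Given $s\in[0,1]$, pick $1\le j<P$ with $|z_j-s|=O(1/P)$. Then~\eqref{eq:cosh} gives
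\[
D_T(s)\le(1+o(1))\,\frac{\kappa+\gamma}P\,W_T(s),
\]
uniformly in $s$ and $T$. A switching function that vanishes in $[0,T]$ is a multiple of $\sinh(\cdot-Ts)$ for some $s\in[0,1]$. The others have $\Delta_T=0$, because $b_i\ge0$ and $\sum_ib_i=1$. Hence $\limsup P\delta(b)\le\kappa+\gamma$. Letting $\gamma$ tend to zero slowly enough with $P$ proves part \emph{ii)}.\hfill$\square$

\section{Consequences for the numerical method}\label{sec:numerical}
The QP of~\cite{brunet} uses a first-order hold on non-uniform nodes. That paper does not say how the nodes depend on $T$. The two propositions below concern the LIP with time-scaled holds. They are not statements about the software running on Atalante.

\subsection{First-order holds}
Here the $b_i$ are the hat functions on $P$ nodes of $[0,1]$ that include both endpoints. Lemma~\ref{lem:deadend} applies, so each failure below can leave the two-axis planner without any accepted duration.

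\begin{proposition}
Any given first-order hold with $P\ge3$ fails to be viable for all sufficiently large $N$. With four uniform nodes, viability fails at every $T\in(3h,H]$.
\end{proposition}
\begin{proof}
The kinks of $D_0$ are the centroids of the hats. If the cell ending at $1$ has length $\ell<1$, the largest centroid is $s_*=1-\ell/3$. Just to its left, the minimizer in~\eqref{eq:min} is $p=(-1,\dots,-1,1)$, and $D_0(s)=(s-1+\ell/2)^2+\ell^2/12$. With the left derivative,
\[
s_*D_0'(s_*)-2D_0(s_*)=\ell(1-\ell)/3>0 .
\]
Hence $\theta^2D_0(s_*)>D_0(\theta s_*)$ for some $\theta<1$. By continuity,~\eqref{eq:viable} fails at $T=h/(1-\theta)$ for all small $h$.

With four uniform nodes, the two inner hats are symmetric. So $p=(-1,-1,1,1)$ is a minimizer in~\eqref{eq:min} for all $T$ and all $s\in[\frac13,\frac23]$. Let $\chi(w)=2(\cosh w-1)$. For $a\in[T/3,2T/3]$, the computation in~\eqref{eq:cosh}, with a variable uniform on $[\frac13,\frac23]$, shows that $\Delta_T(\sinh(\cdot-a))$ is the mean of $\chi$ over $[T/3-a,2T/3-a]$.

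Take $T'=T-h>2h$ and $a=2T'/3$. Then $\Delta_{T'}$ is the mean over $[-T'/3,0]$, and $\Delta_T$ is the mean over $[-(T'-h)/3,2h/3]$. The function $\chi$ is even, and its mean over $[0,y]$ increases strictly with $y$. Since $(T'-h)/3$ and $2h/3$ are both below $T'/3$, we get $\Delta_T<\Delta_{T'}$. This violates the condition of Lemma~\ref{lem:support}.
\end{proof}

\subsection{Four coefficients}
At the size used in~\cite{brunet}, a guarantee valid at all replanning rates already more than doubles the loss.

\begin{proposition}
A hold of size $4$ that is viable for arbitrarily large $N$ has loss above $13.5\%$. The uniform zero-order hold of size $4$ has loss at most $6.25\%$.
\end{proposition}
\begin{proof}
Fix $\theta$ in~\eqref{eq:viable} and let $h$ and $T$ tend to zero. This shows that $D_0(s)/s^2$ is nonincreasing on $(0,1]$. Thus $F(y)\triangleq1-y^2D_0(1/y)$ is nonincreasing on $[1,2]$. By~\eqref{eq:small}, $F(1)\le1$ and $F(2)\ge1-\delta$. On an interval $[y,ty]\subset[1,2]$ between kinks, $F$ is a polynomial of degree at most two without constant term. Therefore
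\begin{align*}
F(ty)&=t(2-t)F(y)+t(t-1)\,yF'(y^+)\\
&\le t(2-t)F(y).
\end{align*}
Suppose at most three kinks of $D_0$ lie in $(\frac12,1)$. Then $[1,2]$ splits into four such intervals, whose ratios satisfy $\prod_jt_j=2$. Two uses of the inequality of arithmetic and geometric means give
\[
1-\delta\le2\prod_j(2-t_j)\le2\big(2-2^{1/4}\big)^4<0.865 .
\]
Otherwise $D_0$ is a nonnegative monic quadratic on $[0,\frac12]$. Then $\frac18\le D_0(0)+D_0(\frac12)\le\frac34\delta$, so $\delta\ge\frac16$.

For the uniform zero-order hold, only the cell containing $s$ contributes to $D_T(s)$. For $s\in[0,1]$, this gives $T^2D_T(s)\le4\sinh^2(T/(4P))$, whereas $T^2W_T(s)\ge4\sinh^2(T/4)$. By convexity of $\sinh$ on $[0,\infty)$, the ratio is at most $1/P^2$. Switching functions of constant sign cause no loss.
\end{proof}

\subsection{Leaving the scope of the barrier}
The time scaling is essential. Use instead piecewise constant inputs with nodes where the time to go is a multiple of $d$, the least integer power of two with $d\ge T/P$. There are at most $P$ cells, and the grid on the remaining horizon is only ever refined as $T$ decreases. The remainder of a plan is therefore a plan. The cells are shorter than $2T/P$, so the argument for~\eqref{eq:zoh} gives a loss $O(1/P^2)$ for every $N$. This is the principle of the move-blocking schemes in~\cite{farooqi,schitz}. Theorem~\ref{thm:order} shows that no viable time-scaled hold matches this accuracy when $P$ and $N$ are both large.

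\section{Conclusion}
For time-scaled inputs limited only by coefficient bounds, keeping the bisection initialized costs a worst-case fraction of the input range of order $\min(P,N)/P^2$. Equivalently, a small loss $\delta$ requires on the order of $\min(1/\delta,\sqrt{N/\delta})$ coefficients. For the LIP with $N\gg P\gg1$, a generalized Bernstein basis achieves the best constant $\kappa$.

The lower bounds do not cover planners that store the previous input as a candidate, or QPs with further inequalities coupling the coefficients. We leave open how many such inequalities are needed to restore second-order accuracy.

\end{document}
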